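\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{natbib,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\KK}{\mathcal{K}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{The best error exponent attainable in polynomial time in\\ Active Simple Hypothesis Testing.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Active Simple Hypothesis Testing (ASHT) an agent spends a fixed budget of adaptively chosen samples to decide which of $m$ known bandits it faces. The optimal error exponent is the value of a differential game, and the published algorithms that approach it take time exponential in $m$. We determine how much of this exponent can be attained in polynomial time. The answer is the fraction
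\[
\frac{e}{2e-1}\approx 0.6127 .
\]
For every smaller fraction we give a deterministic polynomial time algorithm that attains it on every bandit class, with a finite sample guarantee. No polynomial time algorithm attains a larger fraction unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. When each hypothesis may contain finitely many bandits, we show that the threshold drops to exactly $1/2$, unless $\mathrm{NP}=\mathrm{RP}$.
\end{abstract}

\section{Introduction.}\label{sec:intro}
An agent faces one of $m$ known $K$-armed bandits. It may pull $T$ arms, choosing each pull in the light of the earlier samples, and must then say which bandit it faced. This is the Active Simple Hypothesis Testing (ASHT) problem, also known as fixed sample controlled sensing and as channel discrimination. If a hypothesis may contain several bandits, one obtains the composite problem, which includes Fixed Budget Best Arm Identification (FB-BAI). In both problems the smallest worst case error probability decays exponentially in $T$, and we write $R^*$ for its exponent.

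\citet{vijayan2025} asks whether a computationally tractable algorithm can attain $R^*$ on every bandit class. We show that, under a standard complexity assumption, none can, and we find exactly how close tractable algorithms can come. The loss is a universal constant: it does not grow with the number of hypotheses, arms or outcomes.\\

\textbf{Literature Review:} For two simple hypotheses, \citet{hayashi2009} showed that it is optimal to pull a single arm throughout. \citet{nitinawarat2013} found the best static exponent for any $m$, bounded the adaptive one, and showed that adaptivity helps already for three hypotheses. Coding with feedback for a fixed number of messages \citep{berlekamp1964} is a special case of the problem.

In the bandit literature the fixed budget problem goes back to \citet{audibert2010}. In general no algorithm is optimal on all instances at once \citep{degenne2023,goldberger2026}, which leads to the minimax criterion. The minimax exponent was characterized by \citet{komiyama2022} and, for ASHT, by \citet{vijayan2025}. \citet{komiyama2025} study algorithms that attain a constant fraction of it. We describe these three works in Section \ref{sec:previous}.

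Approximation algorithms have also been developed for sequential tests and noisy decision trees \citep{gan2021,jia2023}. There the objective is the expected number of samples. We know of no earlier sharp approximation threshold for the fixed budget error exponent.\\

\textbf{Contribution of the current work:}
\begin{enumerate}
\item For every $\rho<e/(2e-1)$ we give a polynomial time algorithm whose exponent is at least $\rho R^*$ on every ASHT problem. It does not need to know $R^*$, which is itself hard to approximate within any constant factor.
\item We prove that no $\rho>e/(2e-1)$ can be attained in polynomial time unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\item For finite composite hypotheses we prove that the threshold is $1/2$. Simple hypotheses are therefore strictly easier than composite ones.
\end{enumerate}

\textbf{Organization of the paper:} Section \ref{sec:prelim} defines the problem and states the two main theorems. Section \ref{sec:previous} discusses the closest work. Section \ref{sec:game} reduces testing to a deterministic game. Section \ref{sec:algo} gives the algorithm and Section \ref{sec:hard} the matching hardness results. Sections \ref{sec:summary} and \ref{sec:future} contain a summary and open problems. The proofs are in the Appendix.

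\section{Preliminaries.}\label{sec:prelim}
A \emph{bandit class} $\xi=\{\nu^1,\dots,\nu^N\}$ consists of $N$ \emph{instances}. Under instance $i$, arm $a\in[K]$ produces independent samples with law $\nu^i_a$ on a finite set $\XX$. A surjective map $i^*:[N]\to[m]$, with $m\ge2$, gives the hypothesis to which each instance belongs. In ASHT we have $N=m$ and $i^*(i)=i$.

We write $D(\cdot\|\cdot)$ for the KL divergence, $\Delta_K$ for the probability simplex, $\one$ for the all ones vector and $e_j$ for a coordinate vector. Inequalities between vectors hold coordinatewise. Logarithms are natural unless a base is shown.

\subsection{Assumptions.}
\begin{enumerate}
\item All the probabilities $\nu^i_a(x)$ are positive rational numbers.
\item The class is given as the table of these numbers, written in binary, together with $i^*$. The length of this description is $|\xi|$.
\end{enumerate}
We put $B=\max\{1,\max_{i,a,x}\log(1/\nu^i_a(x))\}$. Thus $B\le|\xi|$.

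\subsection{Problem Formulation.}
An algorithm $\mathbb A_T$ makes $T$ adaptive pulls and outputs an element of $[m]$. Let $P_e(i,\mathbb A_T)$ be the probability under instance $i$ that the output differs from $i^*(i)$. The optimal exponent, with no restriction on computation, is
\[
R^*=R^*(\xi)=\sup_{(\mathbb A_T)}\ \min_{i\in[N]}\ \liminf_{T\to\infty}-\frac1T\log P_e(i,\mathbb A_T).
\]

\begin{definition}\label{def:comp}
A fraction $\rho\in(0,1]$ is \textbf{efficiently attainable} on a family of bandit classes if there are a constant $C\ge1$ and a possibly randomized algorithm with the following property. Given any class $\xi$ of the family and any budget $T$, it runs in time at most $(|\xi|+T)^C$ and satisfies
\begin{equation}\label{eq:comp}
\max_i P_e(i,\mathbb A_T)\le\exp\left(-\rho R^*(\xi)\,T+|\xi|^C\,T^{1-1/C}\right).
\end{equation}
\end{definition}

\begin{remark}
Some bound on the $o(T)$ term is needed for the question to have content. Otherwise an algorithm could give up unless $T$ is exponential in $|\xi|$, and then use exponential time. The bound in \eqref{eq:comp} is not a statistical restriction: by Proposition \ref{prop:value}, it holds with $\rho=1$ if the running time is unlimited.
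\end{remark}

Throughout the paper,
\[
c=\frac1e,\qquad \rho^*=\frac1{2-c}=\frac{e}{2e-1}.
\]

\begin{theorem}[Simple hypotheses]\label{thm:simple}
\hfill
\begin{enumerate}
\item[(a)] For every $\epsilon=1/3,1/4,\dots$ there is a deterministic algorithm for ASHT that runs in time $(|\xi|+T)^{O(1/\epsilon)}$ and satisfies, for every class and every budget,
\[
\max_iP_e(i,\mathbb A_T)\le\exp\left(-(1-2\epsilon)\rho^*R^*T+O\big(B\sqrt{mT}\big)\right).
\]
The implied constants are absolute. Hence every $\rho<\rho^*$ is efficiently attainable in ASHT.
\item[(b)] If some $\rho>\rho^*$ is efficiently attainable in ASHT, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Composite hypotheses]\label{thm:composite}
\hfill
\begin{enumerate}
\item[(a)] The fraction $1/2$ is efficiently attainable on the family of all finite bandit classes.
\item[(b)] If some $\rho>1/2$ is efficiently attainable on the finite classes with $m=2$, then $\mathrm{NP}=\mathrm{RP}$.
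\end{enumerate}
\end{theorem}

\section{Previous relevant work.}\label{sec:previous}

\underline{\textbf{\citet{komiyama2022}}:} This work bounds $R^*$ by the value $R^{go}_n$ of a problem with $n$ batches in which the agent sees the empirical distributions of a batch before allocating it. The limit $R^{go}_\infty$ equals $R^*$. The algorithm that approaches it needs an optimal strategy for the batched problem as an oracle.\\

\underline{\textbf{\citet{vijayan2025}}:} For ASHT, this work writes $R^{go}_n$ as the value of a repeated game and $R^{go}_\infty$ as the value of a differential game, whose Hamiltonian it computes. It gives a nearly optimal grid algorithm whose cost is exponential in $m$. It also gives an algorithm based on Blackwell approachability, which is at least as good as every static algorithm and requires the solution of a non-convex program. We use its game and its formula for the Hamiltonian.\\

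\underline{\textbf{\citet{komiyama2025}}:} For FB-BAI, this work proves that $R^{go}_1/2\le R^*\le R^{go}_1$. It also gives an efficient algorithm within a universal constant of the minimax rate for sub-Gaussian arms under a standard normalization. Theorem \ref{thm:composite}(a) is a finite sample, polynomial time form of its factor two bound. The new parts of our theorems are that this factor cannot be improved efficiently for composite hypotheses, that it can be improved for simple ones, and the exact extent of the improvement.

\section{Reduction to a deterministic game.}\label{sec:game}

\subsection{The announcement game.}
For a tuple $Q=(Q_a)_{a\in[K]}$ of laws on $\XX$, let $D_a(Q)=(D(Q_a\|\nu^i_a))_{i\in[N]}\in[0,B]^N$. The set of \emph{velocities} available under $Q$ is the compact convex set
\[
\KK(Q)=\Big\{v\in\mathbb R^N:\ 0\le v\le\sum_aw_aD_a(Q)\text{ for some }w\in\Delta_K\Big\}.
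\]
In each round nature announces $Q$, and the agent then picks $v\in\KK(Q)$. The payoff at the final state $x$ is
\[
g(x)=\max_{j\in[m]}\ \min_{i:\,i^*(i)\ne j}x_i ,
\]
which in ASHT is the second smallest coordinate of $x$. The game that starts at $x$ and has $n$ rounds of total duration $t$ has the value
\[
V_n(x,t)=\min_{Q_1}\max_{v_1\in\KK(Q_1)}\cdots\min_{Q_n}\max_{v_n\in\KK(Q_n)}g\Big(x+\frac tn\sum_{l=1}^nv_l\Big).
\]
Thus $V_n(0,1)=R^{go}_n$. Put $V=\inf_nV_n$. Directly from the definition, $V_n$ and $V$ are Lipschitz, are non-decreasing in $x$, and satisfy
\begin{equation}\label{eq:scaling}
V(x+r\one,t)=V(x,t)+r\quad(r\in\mathbb R),\qquad V(rx,rt)=rV(x,t)\quad(r>0).
\end{equation}

\subsection{Tracking.}
A real agent hears no announcements, but it can manufacture them. For $p\in\Delta_N$ define
\[
H_a(p)=-\log\sum_{x\in\XX}\prod_i\nu^i_a(x)^{p_i},\qquad Q^p_a(x)=e^{H_a(p)}\prod_i\nu^i_a(x)^{p_i}.
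\]
The function $\max_aH_a$ is the Hamiltonian of \citet{vijayan2025}. The \emph{tracker} with batch size $h$ starts from $L_0=0\in\mathbb R^N$ and does the following in round $l=1,2,\dots$.
\begin{enumerate}
\item With $\eta_l=B^{-1}\sqrt{(\log N)/l}$, it sets $p_l(i)\propto\exp\big(-\eta_l\big[L_{l-1}(i)/h-\sum_{l'<l}v_{l'}(i)\big]\big)$.
\item It announces $Q_l=Q^{p_l}$ and accepts any velocity $v_l\in\KK(Q_l)$.
\item It pulls an arm $a$ that maximizes $H_a(p_l)$, $h$ times. It obtains $L_l(i)$ from $L_{l-1}(i)$ by adding $\log(Q_{l,a}(X)/\nu^i_a(X))$ for each sample $X$.
\end{enumerate}
This is response based approachability \citep{bernstein2015}, implemented with exponential weights \citep{cesa2006}. It serves the same purpose as the delayed tracking of \citet{komiyama2022}.

\begin{lemma}\label{lem:track}
On every sample path, for all $n$ and $i$,
\[
L_n(i)\ge h\sum_{l\le n}v_l(i)-2hB\sqrt{n\log N}.
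\]
Under instance $i$, the process $e^{L_n(i)}$ is a martingale with mean one.
\end{lemma}

The proof is in Appendix \ref{app:track}. For $x\in\mathbb R^N$ define the optimal weighted error on the logarithmic scale,
\[
F_T(x)=-\log\min_{\mathbb A_T}\sum_ie^{-x_i}P_e(i,\mathbb A_T),\qquad\text{and put}\qquad \Gamma=5B\sqrt{NT}.
\]
The next result is a quantitative form of the known equality $R^*=R^{go}_\infty$.

\begin{proposition}\label{prop:value}
\hfill
\begin{enumerate}
\item[(a)] $0\le V_n(x,t)-V(x,t)\le2Bt\sqrt{(\log N)/n}$.
\item[(b)] $|F_T(x)-V(x,T)|\le\Gamma$. In particular $R^*=V(0,1)\le B$.
\item[(c)] For every $Q$ there is a continuous non-decreasing path $x:[0,1]\to\mathbb R^N$ such that $x(s)\in s\KK(Q)$ and $V(x(s),1-s)\ge R^*$ for all $s$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:value}. Theorem \ref{thm:composite}(a) follows by a plurality vote, as shown in Appendix \ref{app:half}.

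\section{An algorithm attaining the fraction $e/(2e-1)$.}\label{sec:algo}
In this section the hypotheses are simple. We measure time in units of $\rho^*T$ samples, so the budget is $2-c$ units. Roughly, the aim is to give every instance but one a unit of progress, where an optimal agent would need one unit of time for this.

It is always possible to advance all instances but one at unit speed, although nature may decide which one is left out. After one unit of time the deficits sum to one. Only a bounded number of them are then large, and these can be handled by brute force. The difficulty is that one instance, the \emph{leader}, may have a deficit close to one, and the last phase can then take almost a full unit of time. To prevent this, the agent spends some time imitating the opening of an optimal strategy. It cannot compute that strategy. It can, however, write down linear inequalities that a suitable average of its openings must satisfy, and any solution of these inequalities will do.

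\subsection{Small subproblems.}
For $S\subseteq[N]$ with $|S|\ge2$, let $V^S$ and $F^S_T$ denote $V$ and $F_T$ for the subclass $S$. They ignore coordinates outside $S$. Deleting coordinates cannot decrease the second smallest one, so $V^S\ge V$.

\begin{lemma}\label{lem:dp}
Let $t\le T$ and $\|x\|_\infty\le20BT$. In time $(|\xi|+T)^{O(|S|)}$ one can compute $F^S_t(x)$ within an additive error of $1$, together with a deterministic algorithm $\mathbb A_t$ such that $\sum_{i\in S}e^{-x_i}P_e(i,\mathbb A_t)\le e^{1-F^S_t(x)}$.
\end{lemma}

The proof is in Appendix \ref{app:dp}. A \emph{level} is a multiple of $1/T$ in $[0,B]$. Levels serve as guesses for $R^*$. A \emph{demand} is a vector $\alpha\in(\epsilon\mathbb Z_{\ge0})^N$ with $\sum_i\alpha_i\le20$. Its support $S(\alpha)$ has at most $20/\epsilon$ elements, and there are at most $(N+1)^{20/\epsilon}$ demands.

\begin{definition}
A demand $\alpha$ with support $S$ is \textbf{blocked} at level $R$ if $|S|\ge2$ and, for some level $R'\le R$, the computed value of $F^S_T(-R'T\alpha)$ is less than $-\Gamma-1$.
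\end{definition}

A demand that is blocked at some level is blocked at all higher levels. No demand is blocked at level $0$, because $F_T^S(0)\ge-\log N$. For $|S|\ge2$, Proposition \ref{prop:value}(b), \eqref{eq:scaling} and monotonicity give
\begin{equation}\label{eq:blocked}
\begin{aligned}
\alpha\text{ blocked at level }R&\ \Longrightarrow\ V^S(-R\alpha,1)<0,\\
\alpha\text{ not blocked at level }R&\ \Longrightarrow\ V^S(-R\alpha,1)\ge-(2\Gamma+2)/T.
\end{aligned}
\end{equation}

\subsection{Sweeps and probes.}
Put $\kappa=c/(1-c)$. We will use the numerical facts
\begin{equation}\label{eq:numbers}
0<1-2c<\kappa<1,\qquad 1-c-\kappa>0.0501 .
\end{equation}

\begin{definition}\label{def:moves}
Fix an announcement $Q$ and a level $R$.
\begin{itemize}
\item A \textbf{sweep} omitting $j\in[N]$ has velocity $R(\one-e_j)$. It is available if this velocity lies in $\KK(Q)$.
\item A \textbf{probe} for $\lambda\in[N]$ is a pair $(\sigma,z)$ with $z\in\mathbb R^N_{\ge0}$, and has velocity $Rz/\sigma$. It is available if $Rz\in\sigma\KK(Q)$,
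\begin{equation}\label{eq:P1}
1-2c\le\sigma\le1-2c+\kappa z_\lambda,
\end{equation}
and every demand $\alpha$ that is blocked at level $R$ satisfies
\begin{equation}\label{eq:P2}
\sum_{i\in S(\alpha)\setminus\{\lambda\}}\big(z_i+\alpha_i(1-c-\sigma)\big)\ \ge\ 1-c\max\{1,\alpha_\lambda\}.
\end{equation}
\end{itemize}
\end{definition}

Finding an available move is a linear program of polynomial size. At level $0$ every sweep is available.

\begin{lemma}\label{lem:moves}
Let $R\le R^*$ be a level. For every $Q$ some sweep is available at level $R$. Moreover, for every $Q$ and $\lambda$, either a sweep omitting some $j\ne\lambda$ or a probe for $\lambda$ is available at level $R$.
\end{lemma}

The proof, in Appendix \ref{app:moves}, averages the path of Proposition \ref{prop:value}(c) over a family of stopping times. This averaging is where the number $e$ enters, much as it does in randomized online bidding \citep{chrobak2008}.

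\subsection{The algorithm.}
Algorithm \ref{alg:main} runs the tracker with $h=1$, so that each round lasts $1/(\rho^*T)$ units of time. Moves are played in continuous time. If a stage ends in the middle of a round, the next stage continues under the same announcement. After Stages 1--3 are halted, the rest of the round has velocity zero. The tracker receives the average velocity over the round, which lies in $\KK(Q)$ by convexity.

The algorithm keeps four counters, all starting at zero:
\begin{itemize}
\item $d_j$ is the time spent on sweeps omitting $j$, and $\psi$ is the time spent on probes.
\item Playing a probe $(\sigma,z)$ for time $dt$ adds $dt/\sigma$ to the number $\beta$ and $z\,dt/\sigma$ to the vector $Z$.
\end{itemize}

\begin{algorithm}[ht]
\caption{Sweep, probe and finish.}\label{alg:main}
In Stages 1--3, always play a permitted move at the highest level at which one is available. Halt these stages and go to Stage 4 as soon as $\sum_jd_j=1$.
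\begin{description}
\item[Stage 1.] All sweeps are permitted. The stage ends when some $d_j$ reaches $c$. That $j$ becomes the leader $\lambda$.
\item[Stage 2.] Probes for $\lambda$ and sweeps omitting some $j\neq\lambda$ are permitted. The stage ends when $\beta+Z_\lambda=1$.
\item[Stage 3.] All sweeps are permitted.
\item[Stage 4.] Let $\tau=1-c-\psi$ be the remaining time and $t$ the number of remaining samples. Let $\alpha_i$ be the largest multiple of $\epsilon$ with $\tau\alpha_i\le d_i-Z_i-\epsilon$, or $0$ if $d_i-Z_i<\epsilon$. Put $S=S(\alpha)$.

If $|S|\le1$, output the element of $S$, or any instance if $S$ is empty. Otherwise let $R$ be the highest level at which $\alpha$ is not blocked. Run the algorithm of Lemma \ref{lem:dp} for $S$, $t$ and $x=-Rt\alpha$, and return its output.
\end{description}
\end{algorithm}

Let $R_0$ be the largest level not exceeding $R^*$. The algorithm does not know $R_0$, but by Lemma \ref{lem:moves} every move it plays has level at least $R_0$.

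\begin{lemma}\label{lem:residual}
On every sample path the following hold at Stage 4.
\begin{enumerate}
\item[(a)] $\tau\ge1/20$, the vector $\alpha$ is a demand, and $1-d_i+Z_i+\tau\alpha_i\ge1-2\epsilon$ for every $i$.
\item[(b)] $\alpha$ is not blocked at level $R_0$.
\end{enumerate}
\end{lemma}

The lemma is proved in Appendix \ref{app:residual}, and Theorem \ref{thm:simple}(a) is deduced from it in Appendix \ref{app:upper}.

\section{Matching hardness results.}\label{sec:hard}

\subsection{Cost games.}
A \emph{cost game} has $N$ instances grouped into hypotheses, a finite set of arms, a finite set $O$ of \emph{replies}, and rational costs $\ell_i(a,o)\ge0$. In each round the agent picks an arm $a$, nature picks a reply $o$, and each instance $i$ pays $\ell_i(a,o)$. The \emph{score} is $g(x)$, where $x$ is the vector of total payments. We say that the game has \emph{value at least} $v$ if, for some $C_0$ and every $T$, the agent can force a score of at least $vT-C_0$ in $T$ rounds.

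Cost games describe testing when the noise is very small, as in the games with lies of \citet{berlekamp1964}. Fix a small $\delta>0$ with $1/\delta$ an integer. Let $\XX$ be the disjoint union of $O$ and $[N]$. Let $\theta\ge\delta^{-1}\log_2(2|\XX|)$ be an integer such that all $\theta\ell_i(a,o)$ are integers, and put $u=\theta\log2$. Define a bandit class $\xi$ by
\[
\nu^i_a(o)=\frac{2^{-\theta\ell_i(a,o)}}{2|O|}\quad(o\in O),\qquad \nu^i_a(i')=2^{-\theta^2}\quad(i'\in[N]\setminus\{i\}),
\]
with the remaining mass, which is positive, on the outcome $i$.

An algorithm for $\xi$ with budget $T$ becomes a strategy in the cost game once its random seed is fixed. Call the seed \emph{$v'$-beatable} if some sequence of $T$ replies holds this strategy to a score of at most $v'T$.

\begin{lemma}\label{lem:embed}
\hfill
\begin{enumerate}
\item[(a)] If the game has value at least $v$, where $v\le1$, then $R^*(\xi)\ge(v-2\delta)u$.
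\item[(b)] Every algorithm has $\max_iP_e(i,\mathbb A_T)\ge N^{-1}e^{-(v'+\delta)uT}\Pr[\text{the seed is $v'$-beatable}]$.
\item[(c)] Suppose that the game has value at least $v$, where $v\le1$, that the algorithm satisfies \eqref{eq:comp}, and that $v'+4\delta\le\rho v$. Then for $T\ge(2|\xi|^C)^C$ the seed is $v'$-beatable with probability at most $Ne^{-T/2}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:embed}.

\subsection{A game on a graph.}
We use the following standard consequence of the PCP theorem.

\begin{theorem}[\citealp{arora1998,zuckerman2007}]\label{thm:pcp}
For every $\delta>0$ there is a polynomial time map from Boolean formulas $\varphi$ to pairs $(G,r)$, with $G$ a graph and $r$ a positive integer, such that the following holds. If $\varphi$ is satisfiable, $G$ has an independent set of size at least $r/\delta$. If $\varphi$ is unsatisfiable, every independent set of $G$ has size at most $r$.
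\end{theorem}

Write $G=(U,E)$, where we may assume $r\le|U|$, and put $W=r(|E|+1)/\delta$. In the \emph{graph game} the agent queries a vertex or an edge, and nature gives one of three \emph{answers}: plain, $1$ or $2$. After the plain answer every vertex pays $1$. After the answer $b\in\{1,2\}$ only one vertex pays: a queried vertex pays $r$, and for a queried edge its $b$-th endpoint pays $W$.

\begin{lemma}\label{lem:graph}
\hfill
\begin{enumerate}
\item[(a)] If $\varphi$ is unsatisfiable, the agent can ensure that after any number $t$ of rounds every vertex has paid at least $(1-\delta)t-W$.
\item[(b)] Given an independent set $I$ of size at least $r/\delta$, nature can answer each query so that the average payment over $I$ is at most $\delta$. We call this the \textbf{stalling} answer.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:graph}. While nature gives plain answers it reveals nothing about whether it is able to stall. An agent that must choose between two graph games can therefore waste half of its budget on the wrong one. This gives Theorem \ref{thm:composite}(b), which is proved in Appendix \ref{app:composite}.

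\begin{remark}
Regard the vertices as simple hypotheses and add one instance that never pays. By Lemmas \ref{lem:embed} and \ref{lem:graph}, the resulting class has $R^*\ge(1-3\delta)u$ if $\varphi$ is unsatisfiable and $R^*\le2\delta u$ otherwise. So it is NP-hard to approximate the number $R^*$ within any constant factor, even though a constant fraction of it can be attained efficiently.
\end{remark}

\subsection{The deadline game.}
For simple hypotheses we build a game in which an informed agent performs $n$ steps in order along one \emph{chain}, and so meets a sequence of deadlines. Nature can stall all the other chains. An agent that cannot identify the good chain has to repeat the early steps for each new deadline.

Fix $n\ge2$. Let $q$ be the largest integer with $\sum_{k=1}^q1/(n-k)\le1$. As $n\to\infty$ we have $q/n\to1-1/e$, and hence
\begin{equation}\label{eq:limit}
\frac n{n+q}\longrightarrow\rho^*.
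\end{equation}
The set of chains is $\Pi=[1/\delta]^q$. Each chain $\pi$ carries a formula $\varphi_\pi$ and its graph game, with vertex set $U_\pi$. From now on $W$ is the largest of the constants $W$ of these games, and $M=nW/\delta$.

\paragraph{Instances.} Each instance is its own hypothesis. There is a special instance $0$. The others are the tuples $(k,f,y,z)$ with
\[
k\in[q]\cup\{n\},\qquad f:\Pi\to[k],\qquad y\in\prod_{\pi\in\Pi}U_\pi,\qquad z\in[M^2].
\]
We call $k$ the \emph{deadline}. The instances with $k\le q$ are the \emph{suspects}, and those with $k=n$ form the \emph{crowd}.

\paragraph{Arms and replies.} An arm consists of a chain $\pi$, a \emph{step} $l\in[n]$, a query in the graph game of $\pi$, and one \emph{watched} suspect. A reply consists of an answer to the query and a \emph{name}, which is either $0$ or a suspect.

\paragraph{Costs.}
\begin{itemize}
\item The named instance pays nothing.
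\item If a suspect with deadline $k$ is named, instance $0$ pays $n/(n-k)$ if $l>k$, and nothing otherwise.
\item An instance $(k,f,y,z)$ that is not named and has $f(\pi)=l$ pays $n$ times the payment of the vertex $y_\pi$ in the graph game.
\item A suspect that is not named pays in addition a \emph{penalty} $M$ if it is watched or if the name is not $0$.
\end{itemize}
There are no other payments. For fixed $n$ and $\delta$, the game and its bandit class can be constructed in time polynomial in the length of the formulas.

\begin{lemma}\label{lem:complete}
If some $\varphi_\pi$ is unsatisfiable, the deadline game has value at least $1-2\delta$.
\end{lemma}

The proof is in Appendix \ref{app:complete}.

\subsection{Nature's strategy.}
Let $T$ be a multiple of $n+q$ and put $\Lambda=nT/(n+q)$, which is a multiple of $n$. Against a deterministic agent we define the \emph{reference play} of $T$ rounds. It is divided into epochs. Let $a^r_l(t)$ be the number of pulls with step $l$ made in epoch $r$ up to time $t$, and let
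\begin{equation}\label{eq:progress}
P_k(t)=n\sum_r\min_{l\le k}a^r_l(t),\qquad k\in[n].
\end{equation}

In epoch $r$ the chains with a certain prefix of length $r-1$ are \emph{open}, and the others are \emph{closed}. Nature always names $0$. It gives the plain answer on open chains and the stalling answer on closed ones.

Put $t_0=0$. For $k\le q$, epoch $k$ ends at the first time $t_k\ge t_{k-1}$ with $P_k(t_k)\ge\Lambda$. The function $P_k$ grows in jumps of $n$ and is non-increasing in $k$, so in fact $P_k(t_k)=\Lambda$. Nature then extends the prefix by the first letter whose chains were pulled least often in epoch $k$. Let $\hat\pi$ be the lexicographically first chain that is open at time $T$.

This play needs a large independent set only for those chains that it closes.

\begin{lemma}\label{lem:sound}
Suppose that an independent set as in Lemma \ref{lem:graph}(b) is given for every chain that the reference play closes. Then some sequence of $T$ replies holds the agent to a score of at most $\big(\frac n{n+q}+3n\delta\big)T$.
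\end{lemma}

The proof is in Appendix \ref{app:sound}. It follows that against an algorithm which beats $\rho^*$, a chain carrying the only unsatisfiable formula is almost never $\hat\pi$. In Appendix \ref{app:lower} we turn this into small circuits for satisfiability, which proves Theorem \ref{thm:simple}(b).

\section{Summary.}\label{sec:summary}
Under standard complexity assumptions, the supremum of the fractions of the minimax error exponent that are attainable in polynomial time is $e/(2e-1)$ for simple hypotheses and $1/2$ for finite composite hypotheses. The difference arises because simple hypotheses can be efficiently reduced to a bounded number of serious candidates, among which optimal testing is tractable. The constant $e/(2e-1)$ measures the cost of preparing for that last test before the candidates are known.

\section{Future Work.}\label{sec:future}
\begin{enumerate}
\item Our hard classes have large alphabets and exponentially small probabilities. The thresholds for Bernoulli arms, for Gaussian arms, or for bounded likelihood ratios may be higher.
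\item The degree of the running time of Algorithm \ref{alg:main} grows like $1/\epsilon$, so the algorithm is not practical as it stands. Can the time be made polynomial in $1/\epsilon$? Is $\rho^*$ itself efficiently attainable?
\item Theorem \ref{thm:simple}(b) assumes $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, because the reduction needs independent sets for the closed chains. Does $\mathrm{NP}\ne\mathrm{RP}$ suffice?
\end{enumerate}

\appendix

\section{Proofs of results in Section \ref{sec:game}.}

\subsection{Proof of Lemma \ref{lem:track}.}\label{app:track}
The process $e^{L_n(i)}$ is a likelihood ratio with respect to instance $i$, so it is a martingale with mean one.

For every arm $a$ and outcome $x$,
\[
\sum_ip_i\log\frac{Q^p_a(x)}{\nu^i_a(x)}=H_a(p).
\]
Averaging over $x\sim Q^p_a$ gives $\langle p,D_a(Q^p)\rangle=H_a(p)$. Hence
\[
\langle p_l,v_l\rangle\le\max_aH_a(p_l)=\langle p_l,(L_l-L_{l-1})/h\rangle .
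\]
Put $y_n=L_n/h-\sum_{l\le n}v_l$. Then $\langle p_l,y_l-y_{l-1}\rangle\ge0$, and the coordinates of $y_l-y_{l-1}$ lie in an interval of length $2B$.

The function $\Phi_\eta(y)=-\eta^{-1}\log\big(N^{-1}\sum_ie^{-\eta y(i)}\big)$ is non-increasing in $\eta$ by the power mean inequality. Hoeffding's lemma gives $\Phi_{\eta_l}(y_l)\ge\Phi_{\eta_l}(y_{l-1})-\eta_lB^2/2$. Since $\eta_l$ decreases, summing gives
\[
\Phi_{\eta_n}(y_n)\ge-\frac{B^2}2\sum_{l\le n}\eta_l\ge-B\sqrt{n\log N}.
\]
Finally, $\min_iy_n(i)\ge\Phi_{\eta_n}(y_n)-(\log N)/\eta_n\ge-2B\sqrt{n\log N}$. \qed

\subsection{Proof of Proposition \ref{prop:value}.}\label{app:value}
We first show that, whenever $n$ divides $T$,
\begin{equation}\label{eq:sandwich}
V_n(x,T)-2BT\sqrt{(\log N)/n}-\log N\ \le\ F_T(x)\ \le\ V_n(x,T)+3B\sqrt{NT}.
\end{equation}

\emph{Lower bound.} Run the tracker for $n$ rounds with $h=T/n$, choosing the velocities by an optimal strategy for $V_n(x,T)$. Output the hypothesis that attains the maximum in $g(x+h\sum_lv_l)$. If this output is wrong for $i$, then $x_i+h\sum_lv_l(i)\ge V_n(x,T)$. Lemma \ref{lem:track} and Markov's inequality give
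\[
e^{-x_i}P_e(i,\mathbb A_T)\le\exp\big(-V_n(x,T)+2BT\sqrt{(\log N)/n}\big).
\]
Summing over $i$ gives the bound.

\emph{Upper bound.} Nature can repeat each announcement $T/n$ times and $\KK(Q)$ is convex, so $V_T\le V_n$. Fix an algorithm, and an optimal strategy of nature for $V_T(x,T)$. Define a law $\mathbb Q$ as follows. In round $t$ nature's strategy produces $Q_t$, the algorithm picks $a_t$ and receives $X_t\sim Q_{t,a_t}$, and nature is told that $v_t=D_{a_t}(Q_t)$. Then $g(x+\sum_tv_t)\le V_T(x,T)$ on every path.

Let $L(i)=\sum_t\log(Q_{t,a_t}(X_t)/\nu^i_{a_t}(X_t))$. The $t$-th term has conditional mean $v_t(i)$. Its conditional second moment is at most $B^2+4/e^2\le2B^2$, because the ratio is at most $e^B$ and $r\log^2r\le4/e^2$ on $[0,1]$. By Chebyshev's inequality and a union bound, with $\mathbb Q$-probability at least $1/2$,
\[
L(i)\le\sum_tv_t(i)+2B\sqrt{NT}\quad\text{for all }i.
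\]
On this event some $i$ for which the output is wrong has $x_i+L(i)\le V_T(x,T)+2B\sqrt{NT}$. By a change of measure,
\[
\sum_ie^{-x_i}P_e(i,\mathbb A_T)\ge\mathbb E_{\mathbb Q}\sum_{i:\,i^*(i)\ne\text{output}}e^{-x_i-L(i)}\ge\tfrac12\exp\big(-V_T(x,T)-2B\sqrt{NT}\big).
\]
This proves \eqref{eq:sandwich}.

(a) Let $t>0$ and let $T$ be a multiple of both $n$ and $n'$. At the point $Tx/t$, apply the lower bound with $n$ and the upper bound with $n'$. Multiply by $t/T$ and let $T\to\infty$. This gives $V_n(x,t)-2Bt\sqrt{(\log N)/n}\le V_{n'}(x,t)$. Take the infimum over $n'$.

(b) Combine (a) with \eqref{eq:sandwich} for $n=T$. The case $x=0$ gives $R^*=V(0,1)$.

(c) In the game $V_n(0,1)$ let nature announce $Q$ in every round, and let the agent play optimally. Let $x^n$ be the linear interpolation of the states. It is non-decreasing, each coordinate is $B$-Lipschitz, and $x^n(s)\in s\KK(Q)$. For $l<n$ we have $V_{n-l}(x^n(l/n),1-l/n)\ge V_n(0,1)\ge R^*$. By (a),
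\[
V(x^n(l/n),1-l/n)\ge R^*-2B\sqrt{(\log N)/n}.
\]
By the Arzel\`a--Ascoli theorem a subsequence of $x^n$ converges uniformly. Since $V$ is continuous, the limit has the required properties. \qed

\subsection{Proof of Theorem \ref{thm:composite}(a).}\label{app:half}
Run the tracker with $h=1$. In round $l$, solve $m$ linear programs to find a hypothesis $j_l$ and a velocity $v_l\in\KK(Q_l)$ that maximize $\min_{i:\,i^*(i)\ne j_l}v_l(i)$. The maximum is at least $V_1(0,1)\ge R^*$. Output the most frequent $j_l$.

If the output is wrong for $i$, then $j_l\ne i^*(i)$ in at least $T/2$ rounds, so $\sum_lv_l(i)\ge R^*T/2$. Lemma \ref{lem:track} and Markov's inequality give
\[
P_e(i,\mathbb A_T)\le\exp\big(-R^*T/2+2B\sqrt{T\log N}\big).
\]
On a Turing machine, compute $p_l$ within $1/(BT)$ in $\ell_1$ norm, compute $H_a(p_l)$ within $1/T$, and round $D_a(Q_l)$ upwards by at most $1/T$. Each round then loses $O(1/T)$ in the proof of Lemma \ref{lem:track}, so the logarithm of the bound changes by $O(1)$. \qed

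\section{Proofs of results in Section \ref{sec:algo}.}

\subsection{Proof of Lemma \ref{lem:dp}.}\label{app:dp}
The weighted error is linear in the law of the seed, so deterministic algorithms suffice. Replace each $\log\nu^i_a(\cdot)$, $i\in S$, by a multiple of $1/(4T)$ at distance at most $1/(4T)$. This changes the weight of each sample path, and hence the weighted error of each algorithm, by a factor between $e^{-1/4}$ and $e^{1/4}$.

The modified error is minimized by backward induction. The state is the time together with the $|S|$ rounded log-likelihoods, so there are $(BT+1)^{O(|S|)}$ states. The recursion uses only sums and minima of positive numbers. It therefore suffices to compute the terminal weights within a factor $e^{1/4}$. The total distortion is at most $e^{1/2}$ in each direction, which gives both claims. \qed

\subsection{Proof of Lemma \ref{lem:moves}.}\label{app:moves}
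We may assume $R>0$. Let $x(s)$ be the path of Proposition \ref{prop:value}(c), and put $\bar x_i(s)=\min\{1,x_i(s)/R\}$. Then $R\bar x(s)\in s\KK(Q)$. Since $g(x(1))=V(x(1),0)\ge R$, at most one coordinate of $\bar x(1)$ is below $1$. So a sweep is available. If $\bar x_\lambda(1)=1$, the sweep can be chosen to omit some $j\ne\lambda$. We therefore assume $\bar x_\lambda(1)<1$ and construct a probe.

\emph{A property of the path.} Let $\alpha$ be blocked at level $R$, with support $S$. We claim that
\begin{equation}\label{eq:witness}
\text{for every }s<1\text{ some }i\in S\text{ has }\ \bar x_i(s)+(1-s)\alpha_i>1 .
\end{equation}
If not, then $\bar x_i(s)\le1-(1-s)\alpha_i<1$ for all $i\in S$, so $x_i(s)\le R-(1-s)R\alpha_i$. By \eqref{eq:scaling} and \eqref{eq:blocked},
\[
R^*\le V^S(x(s),1-s)\le R+(1-s)V^S(-R\alpha,1)<R,
\]
which is a contradiction.

\emph{The probe.} For $\gamma\in[c,1]$ let $s_\gamma$ be the first $s$ with $1-s\le\gamma(1-\bar x_\lambda(s))$. By continuity, and because $\bar x_\lambda(1)<1$, we have $s_\gamma<1$ and
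\begin{equation}\label{eq:stop}
1-s_\gamma=\gamma\,(1-\bar x_\lambda(s_\gamma)).
\end{equation}
The time $s_\gamma$ is non-increasing in $\gamma$. Let $\mu$ be the measure on $[c,1]$ with density $c/\gamma^2$. Its total mass is $1-c$, and $\int\gamma\,d\mu=c\log(1/c)=c$. Define
\[
\sigma=\int s_\gamma\,d\mu,\qquad z=\int\bar x(s_\gamma)\,d\mu .
\]
By convexity, $Rz\in\sigma\KK(Q)$.

\emph{Condition \eqref{eq:P1}.} Integrating \eqref{eq:stop} gives $\sigma=1-2c+\int\gamma\,\bar x_\lambda(s_\gamma)\,d\mu$. The function $\gamma\mapsto\bar x_\lambda(s_\gamma)$ is non-negative and non-increasing. By Chebyshev's integral inequality,
\[
0\le\int\gamma\,\bar x_\lambda(s_\gamma)\,d\mu\le\frac{\int\gamma\,d\mu}{1-c}\int\bar x_\lambda(s_\gamma)\,d\mu=\kappa z_\lambda .
\]

\emph{Condition \eqref{eq:P2}.} Since $\int(1-s_\gamma)\,d\mu=1-c-\sigma$, the left side of \eqref{eq:P2} equals
\[
\int\sum_{i\in S\setminus\{\lambda\}}\big(\bar x_i(s_\gamma)+(1-s_\gamma)\alpha_i\big)\,d\mu .
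\]
The integrand is non-negative. If $\gamma\alpha_\lambda\le1$, then \eqref{eq:stop} gives $\bar x_\lambda(s_\gamma)+(1-s_\gamma)\alpha_\lambda\le1$. The index in \eqref{eq:witness} is then different from $\lambda$, and the integrand exceeds $1$.

It remains to compute $\mu\{\gamma:\gamma\alpha_\lambda\le1\}$. This equals $1-c$ if $\alpha_\lambda\le1$, equals $1-c\alpha_\lambda$ if $1\le\alpha_\lambda\le e$, and equals $0$ if $\alpha_\lambda\ge e$. In each case it is at least $1-c\max\{1,\alpha_\lambda\}$. \qed

\subsection{Proof of Lemma \ref{lem:residual}.}\label{app:residual}
We always have $\beta+Z_\lambda\le1$. (If no leader is chosen, read $Z_\lambda=0$.) Integrating \eqref{eq:P1} against $d\beta=dt/\sigma$ gives $\psi\le(1-2c)\beta+\kappa Z_\lambda$. Thus
\begin{equation}\label{eq:tau}
\tau\ge1-c-(1-2c)\beta-\kappa Z_\lambda .
\end{equation}

(a) By \eqref{eq:numbers} and \eqref{eq:tau}, $\tau\ge1-c-\kappa>1/20$. Hence $\sum_i\alpha_i\le\sum_id_i/\tau\le20$. The definition of $\alpha_i$ gives $d_i-Z_i\le\epsilon+\tau(\alpha_i+\epsilon)\le2\epsilon+\tau\alpha_i$.

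(b) Suppose that $\alpha$ is blocked at level $R_0$. Then $|S|\ge2$. Also some $\alpha_i$ exceeds $1$, since otherwise $V^S(-R_0\alpha,1)\ge R^*-R_0\ge0$, contrary to \eqref{eq:blocked}. By the definition of $\alpha$,
\begin{equation}\label{eq:di}
d_i\ge Z_i+\tau\alpha_i+\epsilon\qquad(i\in S).
\end{equation}
If no leader was chosen, then all $d_i\le c$ and $\tau=1-c>c$, so all $\alpha_i<1$. Hence there is a leader, and $d_\lambda\ge c$.

Let $S'=S\setminus\{\lambda\}$, which is not empty, and let $A=\sum_{i\in S'}\alpha_i$. Every probe played has level at least $R_0$, so it satisfies \eqref{eq:P2} for this $\alpha$. Integrating against $d\beta$ gives
\[
\sum_{i\in S'}Z_i+A\big((1-c)\beta-\psi\big)\ge\beta\big(1-c\max\{1,\alpha_\lambda\}\big).
\]
Now sum \eqref{eq:di} over $S'$ and use $\tau=1-c-\psi$ and $\sum_id_i=1$. We obtain
\begin{equation}\label{eq:key}
1-d_\lambda\ \ge\ \epsilon+\beta\big(1-c\max\{1,\alpha_\lambda\}\big)+A(1-\beta)(1-c).
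\end{equation}

\emph{Case 1: $\alpha_\lambda\le1$.} Then $A>1$, and \eqref{eq:key} gives $1-d_\lambda\ge\epsilon+1-c$. This contradicts $d_\lambda\ge c$.

\emph{Case 2: $\alpha_\lambda>1$.} By \eqref{eq:tau} we have $\tau\ge c-Z_\lambda$, so \eqref{eq:di} gives $d_\lambda>c$. The counter $d_\lambda$ stays equal to $c$ throughout Stage 2. So that stage was completed, and $Z_\lambda=1-\beta$. Now \eqref{eq:di} and \eqref{eq:key} give
\[
\tau\alpha_\lambda\le d_\lambda-(1-\beta)-\epsilon\le c\beta\alpha_\lambda-2\epsilon .
\]
Since $\alpha_\lambda\le20$, it follows that $\tau\le c\beta-\epsilon/10$. But \eqref{eq:tau} with $Z_\lambda=1-\beta$ gives
\[
\tau\ge c\beta+(1-\beta)(1-c-\kappa)\ge c\beta .
\]
This is again a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:simple}(a).}\label{app:upper}
Fix an instance $i$. Let $L(i)$ be the tracker's value when Stage 4 begins, which is a bounded stopping time. All moves have level at least $R_0$, so Lemma \ref{lem:track} gives
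\begin{equation}\label{eq:Lbound}
L(i)\ge\rho^*R_0T\,(1-d_i+Z_i)-\Gamma,\qquad \mathbb E_i\,e^{L(i)}=1 .
\end{equation}
Stages 1--3 use $\lceil(1+\psi)\rho^*T\rceil$ samples, so $t\ge\tau\rho^*T-1$.

We claim that, given the history before Stage 4, the probability of error under $i$ is at most $\exp(-R_0t\alpha_i+3\Gamma+3)$. This is trivial if $\alpha_i=0$, if $t=0$ or if $S=\{i\}$. In the remaining case, the level $R$ used in Stage 4 is at least $R_0$ by Lemma \ref{lem:residual}(b). By Proposition \ref{prop:value}(b) and \eqref{eq:blocked},
\[
F^S_t(-Rt\alpha)\ge tV^S(-R\alpha,1)-\Gamma\ge-3\Gamma-2,
\]
and the claim follows from Lemma \ref{lem:dp}.

We have $R_0\alpha_i\le20B$. By \eqref{eq:Lbound}, the conditional probability of error is therefore at most
\[
\exp\Big(L(i)-\rho^*R_0T\,(1-d_i+Z_i+\tau\alpha_i)+4\Gamma+20B+3\Big).
\]
Apply Lemma \ref{lem:residual}(a), take expectations and use $R_0T\ge R^*T-1$. This gives
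\[
P_e(i,\mathbb A_T)\le\exp\big(-(1-2\epsilon)\rho^*R^*T+44B\sqrt{NT}\big).
\]

\emph{Running time.} The blocked demands are found with one call to Lemma \ref{lem:dp} for each demand and each level. Each round contains at most three moves. Each move is found by solving at most $N+1$ linear programs per level, each of size $(|\xi|+T)^{O(1/\epsilon)}$.

\emph{Precision.} The tracker and the divergences are rounded as in Appendix \ref{app:half}. Rounding the divergences upwards keeps all the programs of Lemma \ref{lem:moves} feasible. Conditions \eqref{eq:P1} and \eqref{eq:P2} are replaced by slightly weaker conditions with rational coefficients, and the counters are kept with polynomially many bits. The contradictions in Appendix \ref{app:residual} have margins of at least $\epsilon/10$, and the bound $\tau\ge1/20$ has a margin of $10^{-4}$. So Lemma \ref{lem:residual} survives sufficiently fine rounding, and the logarithm of the error bound changes by $O(1)$. \qed

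\section{Proofs of results in Section \ref{sec:hard}.}

\subsection{Proof of Lemma \ref{lem:embed}.}\label{app:embed}
By the choice of $\theta$ we have $\delta\theta\ge2$ and $\delta u\ge\log(2|\XX|)>1$.

(a) Call the outcomes in $[N]$ \emph{flags}. Let the flag $i'$ charge $\theta$ to every instance other than $i'$. Then a sample path on which $i$ pays $x_i$ has probability at most $e^{-ux_i}$ under $i$.

Follow the agent's strategy for $\lfloor(1-\delta)T\rfloor$ rounds, repeating any pull that returns a flag, and use any spare pulls arbitrarily. If there are at least $\delta T$ flags, any two instances together pay at least $\delta\theta T\ge2T$, so the score is at least $T$. Otherwise the strategy is completed. In both cases the score is at least $(v-\delta)T-O(1)$.

Output the hypothesis that attains the maximum in $g$. If it is wrong for $i$, then $i$ has paid at least the score. There are at most $|\XX|^T\le e^{\delta uT}$ sample paths, so the exponent is at least $(v-2\delta)u$.

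(b) Fix a beatable seed and a sequence of replies that beats it. Whatever the output is on this path, it is wrong for some $i$ that has paid at most $v'T$. Under that $i$ the path has probability at least $(2|O|)^{-T}e^{-uv'T}\ge e^{-(v'+\delta)uT}$. Sum the error probabilities over $i$ and average over the seed.

(c) By (a), (b) and \eqref{eq:comp}, the probability is at most
\[
N\exp\Big(\big(v'+\delta-\rho(v-2\delta)\big)uT+|\xi|^CT^{1-1/C}\Big)\le N\exp(-\delta uT+T/2)\le Ne^{-T/2}.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:graph}.}\label{app:graph}
(a) The agent repeats each query until the answer is not plain, and works in blocks. In a block it first queries every edge. The vertices that were not charged $W$ by these queries form an independent set, so there are at most $r$ of them. It then queries each of these vertices $W/r$ times.

A block contains at most $|E|+W$ answers that are not plain, and these make every vertex pay at least $W$. If $t'$ of the first $t$ answers are not plain, every vertex has paid at least
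\[
(t-t')+W\Big(\frac{t'}{|E|+W}-1\Big)\ge(1-\delta)t-W .
\]

(b) For a vertex query, answer $1$. The average payment over $I$ is then at most $r/|I|\le\delta$. For an edge query, charge an endpoint outside $I$. \qed

\subsection{Proof of Theorem \ref{thm:composite}(b).}\label{app:composite}
Choose $\delta$ with $1/2+5\delta\le\rho(1-\delta)$. Given formulas $\varphi_1$ and $\varphi_2$, form the cost game whose two hypotheses are the vertex sets $U_1$ and $U_2$ of their graphs. An arm is a side $b\in\{1,2\}$ together with a query in the graph game of $\varphi_b$, and only the vertices of $U_b$ pay. The score is $\max_b\min_{i\in U_b}x_i$.

Take $T$ even and polynomially large. Simulate the algorithm on the associated bandit class, giving only plain answers. Let $\hat b$ be the first side to receive $T/2$ pulls.

Suppose that exactly one of the formulas is satisfiable. By Lemma \ref{lem:graph}(a) the game has value at least $1-\delta$. If $\varphi_{\hat b}$ is the satisfiable one, nature can stall on side $\hat b$ after its first $T/2$ pulls, and continue with plain answers on the other side. Some vertex of side $\hat b$ then pays at most $T/2+\delta T$. The other side receives at most $T/2$ pulls in all. So the seed is $(1/2+\delta)$-beatable. By Lemma \ref{lem:embed}(c) this has probability at most $Ne^{-T/2}$.

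Thus, whenever at least one of the two formulas is satisfiable, the one that remains after discarding $\varphi_{\hat b}$ is satisfiable with probability at least $1-Ne^{-T/2}$. We finish by self-reduction, as in \citet{selman1979}. Apply this procedure to the two restrictions of a formula obtained by fixing one variable, and repeat until all variables are fixed. If the formula is satisfiable, we find a satisfying assignment with probability at least $1/2$, and the assignment can be checked. Hence $\mathrm{NP}=\mathrm{RP}$. \qed

\subsection{Proof of Lemma \ref{lem:complete}.}\label{app:complete}
The agent uses only a chain $\pi$ whose formula is unsatisfiable. It plays the steps $1,\dots,n$ in order, each for $\lfloor T/n\rfloor$ rounds, and restarts the strategy of Lemma \ref{lem:graph}(a) in each step. It always watches a suspect that has been named most often so far. Call an instance \emph{low} if its total payment is less than $(1-2\delta)T-n-nW$. We show that at most one instance is low.

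An instance $(k,f,y,z)$ that is never named pays at least $(1-\delta)T-n-nW$ during step $f(\pi)$. Each round of that step in which it is named reduces this by at most $nW=\delta M$. In particular no member of the crowd is low. If no suspect is low either, we are done.

Let $j=(k,f,y,z)$ be a low suspect. Then $j$ is named more than $T/M$ times during step $f(\pi)\le k$. So every other suspect pays more than $T$ in penalties, and is not low.

The suspect $j$ pays fewer than $T/M$ penalties. Hence the other suspects are named fewer than $T/M$ times in all, and $j$ is watched in every round after step $k$. In these rounds $j$ pays a penalty whenever it is not named. It is therefore named in all but at most $T/M$ of them. So instance $0$ pays at least
\[
\frac n{n-k}\Big((n-k)\lfloor T/n\rfloor-\frac TM\Big)\ge(1-\delta)T-n,
\]
and is not low. \qed

\subsection{Proof of Lemma \ref{lem:sound}.}\label{app:sound}
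Besides the reference play we use \emph{switched plays}. Such a play follows the reference play up to a time $t_k$, including the extension of the prefix at that time. All remaining rounds form one final epoch. In it nature still gives plain answers on open chains and stalls on closed ones, but it names one fixed suspect. In each play, $P_k$ is defined by \eqref{eq:progress} with the epochs of that play.

\paragraph{Step 1: $P_k$ bounds the cheapest instance.} We claim the following for either kind of play, any time $t$ and any deadline $k$. Some instance with deadline $k$ has paid at most
\begin{equation}\label{eq:cheap}
P_k(t)+3n\delta T
\end{equation}
by time $t$, not counting penalties from rounds in which a suspect was named.

For each chain $\pi$, let $r(\pi)$ be the last epoch up to time $t$ in which $\pi$ is open. Let $f(\pi)$ be the smallest $l\in[k]$ that minimizes $a^{r(\pi)}_l(t)$. For closed chains draw $y_\pi$ uniformly from the given independent set, and for open chains fix $y_\pi$ arbitrarily. Draw $z$ uniformly. The payments of $(k,f,y,z)$ are of four kinds.
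\begin{itemize}
\item Plain answers in epoch $r$ on chains with $r(\pi)=r$. All these chains have the same value of $f$, so the payments are at most $n\min_{l\le k}a^r_l(t)$. The sum over $r$ is $P_k(t)$.
\item Plain answers in epoch $r$ on chains with $r(\pi)>r$. By the choice of the prefix, these chains receive at most a fraction $\delta$ of the pulls of epoch $r$. The total is at most $n\delta T$.
\item Stalling answers. The expected total is at most $n\delta T$.
\item Penalties for being watched. The expected total is at most $MT/M^2\le n\delta T$.
\end{itemize}
Some choice of $y$ and $z$ is no worse than the expectation. This proves the claim.

If epoch $q$ of the reference play has not ended by time $T$, then $P_q(T)<\Lambda$. Instance $0$ has paid nothing, and some suspect has paid at most $\Lambda+3n\delta T$. The lemma holds in this case. So assume that $t_1\le\dots\le t_q\le T$, and put $b_k=P_n(t_k)$.

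\paragraph{Step 2: some deadline is met late.} We claim that some $k\le q$ satisfies
\begin{equation}\label{eq:late}
t_k-\frac kn\,b_k\ge\frac qn\,\Lambda .
\end{equation}
Two facts follow from \eqref{eq:progress}. First, $nt\ge\sum_{l=1}^nP_l(t)$, because $\min_{l'\le l}a^r_{l'}\le a^r_l$. Second, for $k<k'$ the increment $P_l(t_{k'})-P_l(t_k)$ is non-increasing in $l$, because it is a sum over whole epochs.

Put $\omega_k=1/(n-k)$ and $\Omega=\sum_{k\le q}\omega_k\le1$. Fix $k<k'\le q$, and let $h=P_{k'}(t_{k'})-P_{k'}(t_k)$. By the second fact,
\[
P_{k'}(t_k)=\Lambda-h,\qquad P_k(t_{k'})\ge\Lambda+h,\qquad h\ge b_{k'}-b_k .
\]
Since $\omega_{k'}\ge\omega_k$, it follows that
\[
\omega_{k'}P_k(t_{k'})+\omega_kP_{k'}(t_k)\ge\omega_{k'}(\Lambda+b_{k'}-b_k)+\omega_k(\Lambda+b_k-b_{k'}).
\]
Sum this over all pairs. Use also $P_k(t_k)=\Lambda$, and $P_l(t_k)\ge b_k$ for $l>q$. With the first fact we get
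\[
n\sum_{k\le q}\omega_kt_k\ \ge\ \sum_{k\le q}\omega_k\Big(\sum_{l\le q}(\Lambda+b_k-b_l)+(n-q)b_k\Big)\ =\ \Omega q\Lambda+\sum_{k\le q}(n\omega_k-\Omega)\,b_k .
\]
Now $n\omega_k-\Omega\ge n\omega_k-1=k\omega_k$. Hence $\sum_{k\le q}\omega_k(nt_k-kb_k)\ge\Omega q\Lambda$, which gives \eqref{eq:late}.

\paragraph{Step 3: the switch.} Take $k$ as in \eqref{eq:late}. By Step 1, some suspect $j$ with deadline $k$ has paid at most $\Lambda+3n\delta T$ at time $t_k$. Nature switches at this time and names $j$, so $j$ pays nothing more.

Let $a_l$ be the number of later pulls with step $l$. At the end,
\[
x_0=\frac n{n-k}\sum_{l>k}a_l,\qquad P_n(T)=b_k+n\min_la_l\le b_k+\frac nk\sum_{l\le k}a_l ,
\]
where $x_0$ is the total payment of instance $0$. If both $x_0$ and $P_n(T)$ exceeded $\Lambda$, then \eqref{eq:late} would give
\[
T=t_k+\sum_la_l>t_k+\frac{n-k}n\Lambda+\frac kn(\Lambda-b_k)\ge\Big(1+\frac qn\Big)\Lambda=T,
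\]
which is impossible. The crowd pays no penalties. So by \eqref{eq:cheap}, either instance $0$ or some member of the crowd pays at most $\Lambda+3n\delta T$. Together with $j$ we have two such instances, and the score is at most $\Lambda+3n\delta T$. \qed

\subsection{Proof of Theorem \ref{thm:simple}(b).}\label{app:lower}
Suppose that an algorithm attains $\rho>\rho^*$ efficiently. By \eqref{eq:limit} we can fix $n$, and then $\delta$, so that
\[
v':=\frac n{n+q}+3n\delta\qquad\text{satisfies}\qquad v'+4\delta\le\rho(1-2\delta).
\]
The number $|\Pi|$ is now a constant. Consider formulas encoded by $s$ bits. Choose a multiple $T$ of $n+q$, polynomial in $s$, such that every deadline game built from such formulas has $T\ge(2|\xi|^C)^C$ and $Ne^{-T/2}\le2^{-s}/(2|\Pi|)$. For each satisfiable formula fix a large independent set of its graph.

We construct circuits by a covering argument in the style of \citet{adleman1978} and \citet{ko1983}. Let $\mathcal S$ be any non-empty set of satisfiable formulas of length $s$. Draw the formulas of all chains independently and uniformly from $\mathcal S$, draw the seed of the algorithm, and run the reference play. There is a chain $\pi$ with $\Pr[\hat\pi=\pi]\ge1/|\Pi|$. Fix this $\pi$.

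Define a random circuit as follows. The seed, the formulas of the chains other than $\pi$, and the independent sets of those formulas are drawn as above and hard-wired. On input $\varphi$, the circuit sets $\varphi_\pi=\varphi$, builds the bandit class, and simulates the reference play. It rejects as soon as $\pi$ is about to be closed. Otherwise it accepts if and only if $\hat\pi=\pi$. The circuit never needs an independent set for $\varphi$, and its size is bounded by a polynomial in $s$ that does not depend on $\mathcal S$.

By the choice of $\pi$, the expected fraction of $\mathcal S$ that the circuit accepts is at least $1/|\Pi|$.

Now let $\varphi$ be unsatisfiable, and condition on the other formulas. The game has value at least $1-2\delta$ by Lemma \ref{lem:complete}. If the circuit accepts, then all closed chains have their independent sets, so the seed is $v'$-beatable by Lemma \ref{lem:sound}. By Lemma \ref{lem:embed}(c) this has probability at most $2^{-s}/(2|\Pi|)$. By a union bound, the circuit accepts some unsatisfiable formula of length $s$ with probability at most $1/(2|\Pi|)$.

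Hence some fixed circuit accepts no unsatisfiable formula of length $s$, and accepts at least a fraction $1/(2|\Pi|)$ of $\mathcal S$. Start with the set of all satisfiable formulas of length $s$, remove those accepted, and repeat. After $O(s|\Pi|)$ repetitions none is left. The disjunction of these circuits has polynomial size and decides satisfiability on inputs of length $s$. Therefore $\mathrm{NP}\subseteq\mathrm{P/poly}$. \qed

\end{document}
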